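\documentclass[11pt, twoside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\newtheorem{assump}[theor]{Assumption}
\numberwithin{equation}{section}

\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mbW}{\mathbf{W}}
\newcommand{\mbp}{\mathbf{p}}
\newcommand{\mbq}{\mathbf{q}}
\newcommand{\mbbP}{\mathbb{P}}
\newcommand{\mfg}{\mathfrak{g}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\am}{\mathrm{am}}

\title[A corrected elimination theorem for aggregation functions]
{A short proof of a corrected elimination theorem for aggregation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short proof of the theorem of Koponen and Weitkämper on asymptotic elimination of
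aggregation functions, in a corrected form. Two counterexamples show that the printed statement needs
two conditions which its original proof uses tacitly. The cases of the basic formulas involved must have
negligible overlap, and the nonempty sets over which one aggregates must be large, unless continuity is
required on short sequences too. With these conditions we prove both parts of the theorem at once,
for every arity and under a strictly weaker continuity hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
An aggregation function, such as the average or the maximum, turns finite sequences of truth values
into a single truth value. The logic $PLA^*$ of Koponen and Weitkämper \cite{KW} takes its truth values in
$[0,1]$ and has such functions where first-order logic has quantifiers. On a large random structure an aggregation
can often be replaced, up to a small error, by a finite case distinction, called a {\em basic formula}.
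This is the many-valued counterpart of almost sure elimination of quantifiers, as in \cite{Gleb, KL}.

Elimination results for aggregation functions were obtained in \cite{KW1, KW2} for distributions given by
graphical models. The main result of \cite{KW}, Theorem~5.9, isolates the part of the argument that does
not depend on the distribution. Roughly, it says that if certain relative frequencies converge, and an aggregation
function $F$ is continuous at the limit frequencies, then $F$ can be eliminated. The theorem has two parts. One assumes
{\em up-continuity} at the limit frequencies, and the other assumes {\em ct-continuity} at all frequencies near them.
It is applied, without being reproved, in \cite{Kop, KT}.

{\em As printed, the theorem is false}, so we prove a corrected statement. There are two problems.
The limit frequencies are computed as if the cases of a basic formula did not overlap, which is not assumed.
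Also, both continuity notions concern only long sequences, while $F$ may be applied to short ones.
Examples~\ref{overlap example} and~\ref{short example} show that each problem alone refutes the statement.
We therefore assume that overlaps are negligible, and either that nonempty aggregations range over large sets or that
continuity holds at all lengths. The proof in \cite{KW} needs these conditions as well
(Remark~\ref{comparison}). With them, Theorem~\ref{main result} gives both parts of the original theorem.
If nothing is assumed about lengths, it still gives the approximation at all tuples whose aggregations are not short.

Our proof consists of two observations. Either kind of continuity implies that $F$ has a {\em limit} at the given
frequencies (Lemma~\ref{limit lemma}). And with high probability, the actual input to $F$ is close to those
frequencies (Section~\ref{proof section}). By comparison, the argument in \cite{KW} first eliminates $F$ when it
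is applied to basic formulas, and then transfers the result to asymptotically equivalent formulas
\cite[Lemmas~5.8, 5.13, 5.14 and Proposition~5.15]{KW}. Its second part is reduced to the first by a separate
compactness argument \cite[Proposition~4.10(ii)]{KW}. We need neither the transfer nor the reduction.
As a result, ct-continuity is needed only {\em at} the limit frequencies. This is strictly weaker than either original
hypothesis, by Example~\ref{ct but not up}, which also answers negatively the question in \cite{KW} whether
the two local notions of continuity are equivalent.

The framework and the form of the approximating formula are taken from \cite{KW}. The treatment of up-continuity in
Lemma~\ref{limit lemma} follows the idea of \cite[Proposition~4.10(i)]{KW}, and convergence testing sequences go back to
Jaeger \cite{Jae}. The overall pattern is that of the continuous mapping theorem of probability theory.
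Our proofs do not rely on any result from these sources.

Section~\ref{logic section} recalls the logic. Section~\ref{continuity section} recalls the continuity notions
and proves the lemma on limits. Section~\ref{main section} contains the theorem, the counterexamples and the proof.

\subsection*{Notation and terminology}

The set of finite nonempty sequences of numbers in $[0,1]$ is written $[0,1]^{<\omega}$.
For such a sequence $\bar p$, its length is $|\bar p|$, its arithmetic mean is $\am(\bar p)$, and $\fr(S,\bar p)$
is the proportion of its entries that lie in the set $S$. A bold letter $\mbp$ stands for an $m$-tuple
$(\bar p_1,\ldots,\bar p_m)$ of such sequences, and $\ell(\mbp)=\min_i|\bar p_i|$.
Numbered references to \cite{KW} are to the version dated 18 November 2025.

\section{The logic and asymptotic equivalence}\label{logic section}

\noindent
Fix a finite relational signature $\sigma$. An {\em $m$-ary aggregation function} is a map
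$F:\big([0,1]^{<\omega}\big)^m\to[0,1]$ whose value is unchanged when the entries of any argument are reordered.

\begin{defin}{\bf (The logic $PLA^*$)}
Formulas are built from constants $c\in[0,1]$ and first-order atomic formulas by means of continuous connectives
$[0,1]^k\to[0,1]$ and aggregations. In a finite $\sigma$-structure $\mcA$, a formula $\varphi(\bar x)$ has a value
$\mcA(\varphi(\bar a))\in[0,1]$ at each tuple $\bar a$. Constants, atomic formulas and connectives are evaluated
in the obvious way. We say that $\bar a$ {\em satisfies} $\varphi$ if the value is $1$, and we let $\chi(\bar a,\mcA)$ be
the set of $\bar b$ such that $(\bar a,\bar b)$ satisfies $\chi(\bar x,\bar y)$. An {\em aggregation} is a formula
\begin{equation}\label{aggregation}
\varphi(\bar x)\ =\ F\big(\varphi_1(\bar x,\bar y),\ldots,\varphi_m(\bar x,\bar y):\bar y:
\chi_1(\bar x,\bar y),\ldots,\chi_m(\bar x,\bar y)\big),
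\end{equation}
where $F$ is an $m$-ary aggregation function. Its value at $\bar a$ is $0$ if one of the {\em conditioning sets}
$\chi_i(\bar a,\mcA)$ is empty. Otherwise its value is $F(\mbp)$, where
\begin{equation}\label{input}
\bar p_i=\big(\mcA(\varphi_i(\bar a,\bar b)):\bar b\in\chi_i(\bar a,\mcA)\big).
\end{equation}
\end{defin}

\noindent
We write $\top$ and $\bot$ for the constants $1$ and $0$, and use the connectives $u\wedge v=\min(u,v)$ and
$u\to v=\min(1,1-u+v)$.

For each $n\ge1$, let $\mbbP_n$ be a probability distribution on a set $\mbW_n$ of $\sigma$-structures with a finite
domain $D_n$, where $|D_n|<|D_{n+1}|$. A property of $\mcA\in\mbW_n$ holds {\em asymptotically almost surely (a.a.s.)}
if its probability tends to $1$ as $n\to\infty$.

\begin{defin}{\bf (Asymptotic equivalence and basic formulas)}\\
(i) Formulas $\varphi(\bar x)$ and $\psi(\bar x)$ are {\em asymptotically equivalent} if, for every $\varepsilon>0$,
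a.a.s.\ $|\mcA(\varphi(\bar a))-\mcA(\psi(\bar a))|\le\varepsilon$ for all $\bar a$.\\
(ii) Let $L_0$ be a set of formulas that take only the values $0$ and $1$. A formula
$\bigwedge_{k=1}^s(\xi_k\to e_k)$, with $\xi_k\in L_0$ and $e_k\in[0,1]$, is {\em $L_0$-basic} if a.a.s.\ every tuple
satisfies at least one of its {\em cases} $\xi_k$.
\end{defin}

\noindent
At a tuple that satisfies some case, the value of a basic formula is the least $e_k$ such that $\xi_k$ is satisfied.

\section{Continuity and limits of aggregation functions}\label{continuity section}

\noindent
Let $F$ be an $m$-ary aggregation function. A {\em system of parameters} $\pi$ consists, for each $i=1,\ldots,m$, of values
$c_{i,1}<\cdots<c_{i,h_i}$ in $[0,1]$ and frequencies $\alpha_{i,1},\ldots,\alpha_{i,h_i}\ge0$.
The next two definitions restate those in \cite[Section~4]{KW}.

\begin{defin}\label{ct}{\bf (ct-continuity)}
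A sequence $\mbp^1,\mbp^2,\ldots$ is {\em convergence testing} for $\pi$ if the following hold for each $i$.
\begin{itemize}
\item[(T1)] The lengths $|\bar p_i^{\,n}|$ increase strictly with $n$.
\item[(T2)] If $I_1,\ldots,I_{h_i}$ are disjoint intervals, open in $[0,1]$, with $c_{i,j}\in I_j$, then their union
contains all entries of $\bar p_i^{\,n}$ for large $n$, and $\fr(I_j,\bar p_i^{\,n})\to\alpha_{i,j}$ for each $j$.
\end{itemize}
We call $F$ {\em ct-continuous at $\pi$} if $F(\mbp^n)-F(\mbq^n)\to0$ for any two sequences that are convergence
testing for $\pi$.
\end{defin}

\noindent
Let $X_\delta(\pi)$ be the set of $\mbp$ such that, for all $i$ and $j$, the entries of $\bar p_i$ belong to
$\{c_{i,1},\ldots,c_{i,h_i}\}$ and $|\fr(\{c_{i,j}\},\bar p_i)-\alpha_{i,j}|\le\delta$.
Let $\mfg_{\bar p}$ be the step function on $[0,1)$ that takes the entries of $\bar p$, in nondecreasing order, on consecutive
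intervals of length $1/|\bar p|$. Put
\[
\mu_1(\mbp,\mbq)=\max_i\int_0^1|\mfg_{\bar p_i}-\mfg_{\bar q_i}|.
\]
We write $\mu_\infty(\mbp,\mbq)<\delta$ if $|\bar p_i|=|\bar q_i|$ for all $i$ and corresponding entries differ by less
than $\delta$.

\begin{defin}\label{up}{\bf (up-continuity)}
We call $F$ {\em up-continuous at $\pi$} if there is $\delta_0>0$ such that, for every $\varepsilon>0$, there are
$\delta>0$ and $N$ with the following property. If $\ell(\mbp),\ell(\mbq)>N$, then each of these conditions
implies $|F(\mbp)-F(\mbq)|<\varepsilon$:
\begin{itemize}
\item[(U1)] $\mbp,\mbq\in X_{\delta_0}(\pi)$ and $\mu_1(\mbp,\mbq)<\delta$;
\item[(U2)] $\mbq\in X_\delta(\pi)$ and $\mu_\infty(\mbp,\mbq)<\delta$.
\end{itemize}
\end{defin}

\noindent
We say that $F$ is ct-continuous, or up-continuous, {\em at all lengths} if it satisfies the corresponding definition
with (T1), or the requirement $\ell(\mbp),\ell(\mbq)>N$, deleted. For instance, $\am$ changes by at most $\delta$
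between sequences that are $\delta$-close in $\mu_1$ or in $\mu_\infty$. So it is continuous in all these senses at every $\pi$.
If $\sum_j\alpha_{i,j}\ne1$ for some $i$, then every $F$ is vacuously continuous at $\pi$ in all these senses.

We shall measure closeness to $\pi$ by the sets
\begin{align*}
V_\delta(\pi)&=\{\mbp:\mu_\infty(\mbp,\hat\mbp)<\delta\text{ for some }\hat\mbp\in X_\delta(\pi)\},\\
U_\delta(\pi)&=\{\mbp\in V_\delta(\pi):\ell(\mbp)>1/\delta\},
\end{align*}
which shrink as $\delta$ decreases. We call $\hat\mbp$ a {\em witness} for $\mbp$.

\begin{lem}\label{limit lemma}
Suppose that $F$ is ct-continuous or up-continuous at $\pi$. Then there is $d\in[0,1]$ such that for every
$\varepsilon>0$ there is $\delta>0$ with
\[
|F(\mbp)-d|\le\varepsilon\quad\text{for all }\mbp\in U_\delta(\pi).
\]
If the continuity holds at all lengths, the same is true with $V_\delta(\pi)$ in place of $U_\delta(\pi)$.
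\end{lem}

\noindent
{\bf Proof.}
If some $U_\delta(\pi)$ is empty, any $d$ will do. Otherwise choose $\mbp^n\in U_{1/n}(\pi)$ for all $n$.
Passing to a subsequence preserves this membership, so we may assume that $F(\mbp^n)$ converges to some $d$.
If the conclusion fails for $\varepsilon$, there are $\mbq^n\in U_{1/n}(\pi)$ with $|F(\mbq^n)-d|>\varepsilon$ for all $n$.
All lengths tend to infinity, so after passing to a common subsequence both sequences satisfy (T1).
Let $\hat\mbp^n,\hat\mbq^n\in X_{1/n}(\pi)$ be witnesses. We get a contradiction by showing that
$F(\mbp^n)-F(\mbq^n)\to0$.

Suppose that $F$ is ct-continuous. Given intervals as in (T2) and $n$ large, an entry of $\bar p_i^{\,n}$ lies in $I_j$
exactly when the corresponding entry of the witness is $c_{i,j}$. Hence $(\mbp^n)$ is convergence testing for $\pi$.
So is $(\mbq^n)$, and the claim follows.

Suppose that $F$ is up-continuous. By (U2), $F(\mbp^n)-F(\hat\mbp^n)\to0$ and $F(\mbq^n)-F(\hat\mbq^n)\to0$.
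The step functions of the $i$th components of $\hat\mbp^n$ and $\hat\mbq^n$ both run through $c_{i,1},\ldots,c_{i,h_i}$,
and the endpoints of corresponding (possibly empty) steps differ by at most $2h_i/n$. So they agree outside a set of
measure at most $2h_i^2/n$. Thus $\mu_1(\hat\mbp^n,\hat\mbq^n)\to0$, and (U1) gives
$F(\hat\mbp^n)-F(\hat\mbq^n)\to0$. The claim follows again.

For the last statement, use the same argument with $V$ in place of $U$ and omit the step that ensures (T1).
\hfill $\square$

\begin{exam}\label{ct but not up}{\bf (ct-continuity does not imply up-continuity)}
Let $F(\bar p)=|\am(\bar p)-\frac12|$ if $|\bar p|$ is even, and $F(\bar p)=0$ otherwise.
Let $\pi_\beta$ have the values $0,1$ and the frequencies $1-\beta,\beta$.
Then $F$ tends to $0$ along every convergence testing sequence for $\pi_{1/2}$, so it is ct-continuous at $\pi_{1/2}$.
Now take $\beta\in(\frac12,1)$, and let $\bar q^{\,n}$ be a $0/1$-sequence of length $n$ with $\lfloor\beta n\rfloor$ ones.
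Then
\[
\mu_1(\bar q^{\,n},\bar q^{\,n+1})\to0\quad\text{and}\quad|F(\bar q^{\,n})-F(\bar q^{\,n+1})|\to\beta-\tfrac12>0.
\]
So $F$ is not ct-continuous at $\pi_\beta$. As $\beta$ can be arbitrarily close to $\frac12$, condition (U1) shows that
$F$ is not up-continuous at $\pi_{1/2}$.
\end{exam}

\section{Elimination of an aggregation function}\label{main section}

\noindent
We work under \cite[Assumption~5.5]{KW}, which in our notation reads as follows.

\begin{assump}\label{assumption}
The formulas in the sets $L_0$ and $L_1$ take only the values $0$ and $1$, each $\xi(\bar x,\bar y)\in L_0$ comes with a set
$L_\xi\subseteq L_1$, and the following hold.
\begin{enumerate}
\item Each formula without aggregations is asymptotically equivalent to an $L_0$-basic formula.
\item Given finitely many pairs $\xi_v(\bar x,\bar y)\in L_0$, $\zeta_v(\bar x,\bar y)\in L_{\xi_v}$, there are finitely many
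formulas $\theta_r(\bar x),\eta_w(\bar x)\in L_0$ and numbers $\gamma_{r,v}\in[0,1]$ such that, for every $\delta>0$,
a.a.s.\ the following hold for all $\bar a$:
\begin{enumerate}
\item $\bar a$ satisfies exactly one $\theta_r$;
\item $\bar a$ satisfies some $\eta_w$ if and only if some $\zeta_v(\bar a,\mcA)$ is empty;
\item if $\bar a$ satisfies $\theta_r$ and $\zeta_v(\bar a,\mcA)\ne\emptyset$, then
\[
\left|\frac{|\xi_v(\bar a,\mcA)\cap\zeta_v(\bar a,\mcA)|}{|\zeta_v(\bar a,\mcA)|}-\gamma_{r,v}\right|\le\delta.
\]
\end{enumerate}
\end{enumerate}
\end{assump}

\begin{defin}\label{setting}{\bf (The setting and its frequency parameters)}
Let $\varphi(\bar x)$ be the aggregation~(\ref{aggregation}). Suppose that each $\varphi_i$ is asymptotically equivalent to an
$L_0$-basic formula
\[
\psi_i(\bar x,\bar y)=\bigwedge_{k=1}^{s_i}\big(\psi_{i,k}(\bar x,\bar y)\to e_{i,k}\big),
\quad\text{and that}\quad\chi_i\in\bigcap_{k=1}^{s_i}L_{\psi_{i,k}}.
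\]
Apply Assumption~\ref{assumption}(2) to all the pairs $(\psi_{i,k},\chi_i)$, and fix the resulting $\theta_r$, $\eta_w$ and
$\gamma_{r,i,k}$. The {\em frequency parameters} $\pi_r$ have as values $c_{i,1}<\cdots<c_{i,h_i}$ the distinct numbers among
$e_{i,1},\ldots,e_{i,s_i}$, and as frequencies
\[
\alpha^r_{i,j}=\sum_{k\,:\,e_{i,k}=c_{i,j}}\gamma_{r,i,k}.
\]
\end{defin}

\noindent
Call $\bar a$ {\em $N$-short} in $\mcA$ if $1\le\min_i|\chi_i(\bar a,\mcA)|\le N$. The two conditions missing from
\cite{KW} are these.
\begin{itemize}
\item[(O)] {\em Negligible overlap.} For every $\delta>0$, a.a.s., for all $\bar a$ and $i$,
\[
\sum_{k=1}^{s_i}|\psi_{i,k}(\bar a,\mcA)\cap\chi_i(\bar a,\mcA)|\le(1+\delta)|\chi_i(\bar a,\mcA)|.
\]
\item[(L)] {\em Large conditioning sets.} For every $N$, a.a.s.\ no tuple is $N$-short.
\end{itemize}
Condition (O) holds if the cases of each $\psi_i$ are mutually exclusive. By (c), it also holds if
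$\sum_j\alpha^r_{i,j}\le1$ for all $r$ and $i$. So it can fail only when continuity at some $\pi_r$ is a vacuous requirement.
Condition (L) holds, for example, if every $\chi_i$ is $\top$ and $\bar y$ is nonempty.

\begin{theor}\label{main result}
In the setting of Assumption~\ref{assumption} and Definition~\ref{setting}, suppose that {\rm (O)} holds and that,
for each $r$, $F$ is ct-continuous or up-continuous at $\pi_r$. Then there is an $L_0$-basic formula $\psi(\bar x)$
with the following properties.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $N$ such that a.a.s.\
$|\mcA(\varphi(\bar a))-\mcA(\psi(\bar a))|\le\varepsilon$ for all $\bar a$ that are not $N$-short.
\item[(ii)] If {\rm (L)} holds, then $\varphi$ and $\psi$ are asymptotically equivalent.
\item[(iii)] If the continuity at each $\pi_r$ holds at all lengths, then $\varphi$ and $\psi$ are asymptotically
equivalent, whether or not {\rm (L)} holds.
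\end{itemize}
\end{theor}

\begin{rem}\label{comparison}{\bf (Comparison with the printed theorem)}
Theorem~5.9 of \cite{KW} asserts that $\varphi$ is asymptotically equivalent to an $L_0$-basic formula, without (O) and (L).
Its first part assumes up-continuity at every $\pi_r$. Its second part assumes, for some $\delta>0$, ct-continuity at all
parameters obtained from a $\pi_r$ by changing the frequencies by less than $\delta$. Each of these implies our
continuity hypothesis. The proof in \cite{KW} needs (O) in Lemma~5.8. In Lemma~5.13 and Proposition~5.15 it applies
(U1) and (U2) without checking the lower bound on the lengths, so it needs (L) or continuity at all lengths.
In the next two examples $F$ is ct-continuous and up-continuous at all parameters, so each example refutes both parts of
the printed statement.
\end{rem}

\begin{exam}\label{overlap example}{\bf (Condition (O) cannot be dropped)}
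Let $\sigma=\{P,Q\}$ with $P$ and $Q$ unary, and let $\mbW_n$ contain a single structure with domain $\{1,\ldots,2n\}$.
In it, $P$ is $\{1,\ldots,n\}$, and $Q$ equals $P$ for even $n$ and the complement of $P$ for odd $n$.
Let $L_0$ be the set of quantifier-free first-order formulas, including $\top$ and $\bot$, and let $L_1=\{\top\}$.
Put $L_\xi=L_1$ if $\xi$ is $P(y)$, $Q(y)$ or $\top$ and $\bar y=y$, and $L_\xi=\emptyset$ otherwise.
Part (1) of Assumption~\ref{assumption} holds because the value of a formula without aggregations depends only on the
atomic type of the tuple. Part (2) holds with $\theta_1=\top$, $\eta_1=\bot$ and the frequencies $\frac12,\frac12,1$. Let
\[
\varphi_1=\psi_1=(P(y)\to0)\wedge(Q(y)\to0)\wedge(\top\to1).
\]
The sentence $\am(\varphi_1:y:\top)$ satisfies (L), and its value is $\frac12$ for even $n$ and $0$ for odd $n$.
The value of an $L_0$-basic sentence does not depend on $n$, so no such sentence is asymptotically equivalent to it.
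\end{exam}

\begin{exam}\label{short example}{\bf (Condition (L) cannot be dropped from (ii))}
Let $\sigma$ be empty and $D_n=\{1,\ldots,n\}$. Let $L_0$, $L_1$ and all $L_\xi$ be the set of quantifier-free first-order
formulas, including $\top$ and $\bot$. Part (1) of Assumption~\ref{assumption} holds as before. For $\xi\in L_0$ and large $n$,
the number $|\xi(\bar a,\mcA)|$ is a polynomial in $n$ that depends only on $\xi$ and the equality type of $\bar a$.
So part (2) holds, with the equality types as the $\theta_r$, and with $\bot$ and the types for which some
$\zeta_v$ has the zero polynomial as the $\eta_w$.

Let $G(\bar p)=1/|\bar p|$ if $|\bar p|$ is even, and $G(\bar p)=0$ otherwise. The formula
$\varphi_1(x,y)=G(x=y:z:\top)$ has value $1/n$ for even $n$ and $0$ for odd $n$. It is asymptotically equivalent to
$\psi_1=(\top\to0)$, for which (O) holds. Let $F(\bar p)=1$ if $\bar p$ consists of a single positive number, and
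$F(\bar p)=0$ otherwise. As $F$ vanishes on all sequences of length at least $2$, it is ct-continuous and up-continuous
at all parameters. But $F(\varphi_1:y:x=y)$ has value $1$ for even $n$ and $0$ for odd $n$, while every $L_0$-basic formula
in the variable $x$ is constant.
\end{exam}

\subsection{Proof of Theorem~\ref{main result}}\label{proof section}

Let $d_r$ be the limit of $F$ at $\pi_r$ given by Lemma~\ref{limit lemma}, and put
\[
\psi(\bar x)=\bigwedge_r\big(\theta_r(\bar x)\to d_r\big)\ \wedge\ \bigwedge_w\big(\eta_w(\bar x)\to0\big).
\]
By (a), this formula is $L_0$-basic. Given $\varepsilon>0$, choose $\delta>0$ such that $|F-d_r|\le\varepsilon$ on
$U_\delta(\pi_r)$ for every $r$. Let $N=\lceil1/\delta\rceil$, $s=\max_is_i$ and $\delta'=\delta/(s+1)$.

A.a.s., $\mcA$ satisfies (a)--(c) and (O) with $\delta'$ in place of $\delta$, and, for each $i$, every tuple satisfies a case
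of $\psi_i$ and gives $\varphi_i$ and $\psi_i$ values within $\delta'$ of each other. Fix such an $\mcA$ and any $\bar a$.

If some $\chi_i(\bar a,\mcA)$ is empty, then $\varphi$ has value $0$ at $\bar a$, and so has $\psi$, by (b).
Otherwise, by (a) and (b), $\mcA(\psi(\bar a))=d_r$ for the unique $r$ such that $\bar a$ satisfies $\theta_r$, while
$\mcA(\varphi(\bar a))=F(\mbp)$ with $\mbp$ as in~(\ref{input}). We claim that $\mbp\in V_\delta(\pi_r)$.

Define $\hat\mbp$ by~(\ref{input}) with $\psi_i$ in place of $\varphi_i$, listing the tuples $\bar b$ in the same order.
Then $\mu_\infty(\mbp,\hat\mbp)<\delta$. Fix $i$. Every entry of the $i$th component of $\hat\mbp$ is one of the $c_{i,j}$.
Let $f_j$ be the proportion of its entries that equal $c_{i,j}$, and let
\[
f_j^+=\sum_{k\,:\,e_{i,k}=c_{i,j}}\frac{|\psi_{i,k}(\bar a,\mcA)\cap\chi_i(\bar a,\mcA)|}{|\chi_i(\bar a,\mcA)|}.
\]
A tuple at which $\psi_i$ has value $c_{i,j}$ satisfies one of the cases in this sum, so $f_j\le f_j^+$.
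Since $\sum_jf_j=1$, and $\sum_jf_j^+\le1+\delta'$ by (O), we get $0\le f_j^+-f_j\le\delta'$.
By (c), $|f_j^+-\alpha^r_{i,j}|\le s\delta'$. Hence $|f_j-\alpha^r_{i,j}|\le\delta$. So $\hat\mbp\in X_\delta(\pi_r)$,
which proves the claim.

If $\bar a$ is not $N$-short, then $\ell(\mbp)>1/\delta$. Thus $\mbp\in U_\delta(\pi_r)$ and $|F(\mbp)-d_r|\le\varepsilon$.
This proves (i), and (ii) follows at once. For (iii), the last statement of Lemma~\ref{limit lemma} lets us choose the $d_r$
and $\delta$ so that $|F-d_r|\le\varepsilon$ on all of $V_\delta(\pi_r)$. The claim then covers every $\bar a$.
\hfill $\square$

\begin{rem}{\bf (Conditioning sets of fixed size)}
The proof treats each $\theta_r$ separately. So for asymptotic equivalence it suffices that, for each $r$, either (L) holds
among the tuples satisfying $\theta_r$ or the continuity at $\pi_r$ holds at all lengths. There is a third option for a given $r$.
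Suppose that a.a.s.\ the conditioning sets of such tuples, when all are nonempty, have fixed sizes $n_1,\ldots,n_m$, and that $F$ is
continuous in the ordinary sense on $K=\prod_i[0,1]^{n_i}$, as is required in \cite[Definition~3.5]{KW2}.
For $\delta<1/(2\max_in_i)$, the members of $X_\delta(\pi_r)\cap K$ are reorderings of one another. Let $d_r$ be the common
value of $F$ on them, or any value if there are none. Uniform continuity gives $|F-d_r|\le\varepsilon$ on
$V_\delta(\pi_r)\cap K$ for small $\delta$, and the proof goes through.
\end{rem}

\section{Conclusion}

\noindent
Once overlaps are negligible and short conditioning sets are excluded or controlled, the elimination theorem of \cite{KW}
says that a function with a limit at a point maps inputs near that point to values near the limit.
The notion of ct-continuity supplies this limit directly, so there is no need to pass through up-continuity or to assume anything
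at nearby frequencies.

\end{document}
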